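# When Is Multi-dimensional Soft Thresholding the Best Convex Decoder? Sharp Conditions in Sparse Noiseless Sensing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bereyhi, Haghighatshoar and Müller proposed the utility $|v_1|+|v_2|+\psi|v_1-v_2|$ for two sources that consist of a sparse common part and sparse innovations. We ask whether any convex utility does better. We consider noiseless measurements at equal rates, with independent rotationally invariant matrices and identically distributed amplitudes. Let the innovations have activity $\mu\downarrow0$, let the common part have activity $\mu_C=\mu^{1+o(1)}$, and let $\mu_C/(\mu\ln(1/\mu))\to R$. For Laplace amplitudes and $R<8/9$, the tuned utility has exactly the lowest recovery threshold of all convex programs once $\mu$ is small. For Gaussian amplitudes and $R<1$, it is exactly optimal among sample-wise norms, but not among all convex utilities. Both constants are sharp, and the best $\psi$ tends to $\sqrt2-1$. For $J$ sufficiently sparse sources whose components have comparable activities and never overlap, a weighted common/innovation $\ell_1$-norm is optimal among all convex programs. Penalizing all pairwise differences is then strictly worse if $J\ge3$.

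## I. Introduction

In a distributed sensing network, correlated sources are measured at separate terminals and reconstructed together. A standard model writes each source as a sparse common part plus a sparse innovation [2]. For two such sources, Bereyhi, Haghighatshoar and Müller [1] regularize each sample with

$$u_\psi(v_1,v_2)=|v_1|+|v_2|+\psi|v_1-v_2|,\tag{1}$$

and call the scheme multi-dimensional soft thresholding. Their replica analysis and simulations show it outperforming the $\ell_{2,1}$-norm, whose choice they criticize as heuristic. The choice (1) also rests on intuition, so it is natural to ask whether another convex utility outperforms it in turn.

The noiseless threshold of a given convex program is well understood [3], [4]. Much less is known about the best program. Celentano and Montanari [5] bound the error of convex estimators of a single source from below, under a bounded-width condition, and characterize when the bound of Bayes-optimal message passing can be attained. Tan, Yang and Rush [6] study such limits for rotationally invariant designs. Traonmilin, Gribonval and Vaiter [7] prove optimality of the $\ell_1$-norm and the nuclear norm for criteria based on restricted isometry. For correlated sources, Negahban and Wainwright [8] compare one coupled penalty with the Lasso. We know of no published result showing that a coupled utility attains the best possible threshold.

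### Contributions

We show that (1) does so in a sparse regime, and we locate the edge of that regime with its sharp constant (Theorem 2). The optimality is an equality of thresholds at fixed small $\mu$, not an agreement of leading terms. For Laplace amplitudes, the competitors may couple all samples, change with the block length and be tailored to the prior. We also find the optimal utility for more than two terminals when the components do not overlap (Theorem 3).

Both results rest on a single-letter criterion with a strong converse (Theorem 1). Its first two parts are standard uses of Gordon's inequality. The third uses the set of laws dominated by the prior in convex order, which is a counterpart of the convex hull of permutations in [5]. Optimality certificates based on convex order also appear in mechanism design [9].

### Notations

The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_j$, and $\mathbf 1$ is the all-one vector. The subdifferential of $w$ is $\partial w$, and $w'(x;z)$ is its one-sided derivative at $x$ in direction $z$. The standard normal density is $\varphi$, and $m(x)=\int_x^\infty(y-x)\varphi(y)\,dy$. A law or a function is *exchangeable* if it is invariant under permutations of the terminals.

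## II. Problem Formulation

Terminal $j\in[J]$ observes $\mathbf y_j=\mathbf A_j\mathbf x_j$, where $\mathbf x_j\in\mathbb R^N$ and $\mathbf A_j\in\mathbb R^{M_j\times N}$. We assume the following.

(a) The samples $x_n^J=(x_{1n},\dots,x_{Jn})$ are independent copies of $X\in\mathbb R^J$, with $\mathbb E\|X\|^2<\infty$ and $0<\Pr\{X=0\}<1$.

(b) The matrices are independent of each other and of the sources. Each has rank $M_j$ and is invariant in law under right multiplication by orthogonal matrices.

(c) $J$ is fixed and $M_j/N\to\rho_j\in(0,1)$.

### A. Generic Convex Recovery

The noiseless form of the estimator in [1] is

$$\min_{\mathbf v}\ f_N(\mathbf v)\quad\text{subject to}\quad\mathbf A_j\mathbf v_j=\mathbf y_j,\quad j\in[J].\tag{2}$$

A *convex program* is a deterministic sequence of closed convex functions $f_N:\mathbb R^{JN}\to\mathbb R\cup\{+\infty\}$. It is *decoupling with utility $u$* if $f_N(\mathbf v)=\sum_nu(v_n^J)$. A *norm* will mean a decoupling program whose utility is a norm on $\mathbb R^J$.

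### B. Performance Measure

A program *succeeds* if $\mathbf x$ is the unique solution of (2) with probability tending to one. It *fails* if this probability tends to zero. It has *threshold* $\rho$ if it succeeds when all $\rho_j>\rho$ and fails when all $\rho_j<\rho$. It is *optimal* in a class if every member of the class fails when all $\rho_j$ lie below this threshold.

## III. Main Results

We first state the general criterion. All derivations are postponed to Section V. Let $G\sim\mathcal N(0,\mathbf I_J)$ be independent of $X$. For a square-integrable $Z=Z(X,G)\in\mathbb R^J$, define

$$L(w)=\mathbb E\,w'(X;Z).$$

This functional is linear in $w$, and we also apply it to differences of convex functions.

### A. A Single-letter Criterion

**Theorem 1.**

(a) Let $u$ be finite and convex, and let $\xi(X,G)\in\partial u(X)$ be square-integrable. If $\rho_j>\mathbb E(G_j-\xi_j)^2$ for all $j$, then the utility $u$ succeeds.

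In the remaining parts, assume that

$$\mathbb E[G_jZ_j]>\sqrt{\rho_j\,\mathbb EZ_j^2}\qquad\text{for all }j.\tag{3}$$

(b) Every norm $u$ with $L(u)\le0$ fails.

(c) If $L(w)\le0$ for all Lipschitz convex $w$, then every convex program fails. More precisely, there is $c_0>0$ such that, with probability tending to one, some feasible $\mathbf v$ has $f_N(\mathbf v)\le f_N(\mathbf x)$ and $\|\mathbf v-\mathbf x\|\ge c_0\sqrt N$.

### B. Optimality of a Given Norm

Let $X$ and the norm $u$ be exchangeable, and put

$$\rho(u)=\frac1J\min_{\tau\ge0}\mathbb E\,\mathrm{dist}^2\big(G,\tau\,\partial u(X)\big).$$

Scale $u$ so that the minimum is attained at $\tau=1$. From now on, $\xi$ is the projection of $G$ onto $\partial u(X)$, and $Z=G-\xi$. The scaling condition is equivalent to $L(u)=0$.

**Corollary 1.** The norm $u$ has threshold $\rho(u)$, and the following hold.

(i) If $L\le0$ on all norms, then $u$ is optimal among norms. Every exchangeable norm not proportional to $u$ then has a strictly larger threshold.

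(ii) If $L\le0$ on all Lipschitz convex functions, then $u$ is optimal among all convex programs.

(iii) If $L(w)>0$ for an exchangeable Lipschitz convex $w$, then for small $\varepsilon>0$ the utility $u+\varepsilon w$ succeeds at equal rates below $\rho(u)$.

## IV. Distributed Compressive Sensing

### A. Jointly Sparse Priors

As in [1], let $J=2$ and

$$X_j=w_Cs_C+w_js_j,\qquad j=1,2.$$

The six variables are independent. The switch $s_C$ is Bernoulli with mean $\mu_C$, and $s_1,s_2$ are Bernoulli with mean $\mu$. The amplitudes $w_C,w_1,w_2$ have a common zero-mean law, which is either Gaussian, as in [1], or Laplace. We write $\Lambda=\ln(1/\mu)$ and consider

$$\mu\downarrow0,\qquad\frac{\ln\mu_C}{\ln\mu}\to1,\qquad\frac{\mu_C}{\mu\Lambda}\to R\in[0,\infty].\tag{4}$$

Any fixed positive ratio $\mu_C/\mu$ satisfies (4) with $R=0$. The limit $N\to\infty$ is always taken first.

### B. Multi-dimensional Soft Thresholding Recovery

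**Theorem 2.** Assume (4). Let $R^\star=8/9$ for Laplace amplitudes and $R^\star=1$ for Gaussian amplitudes. For all sufficiently small $\mu$, the threshold $\rho(u_\psi)$ has a unique minimizer $\psi^\star$ over $\psi\ge0$. It satisfies $\psi^\star\to\sqrt2-1$, and the following hold.

(a) If $R<R^\star$, then $u_{\psi^\star}$ is optimal among norms. Every exchangeable norm not proportional to it, including $\ell_1$ and $\ell_{2,1}$, has a strictly larger threshold.

(b) If $R<R^\star$ and the amplitudes are Laplace, then $u_{\psi^\star}$ is optimal among all convex programs.

(c) If $R>R^\star$, then some norm has a strictly smaller threshold than $u_{\psi^\star}$. For Gaussian amplitudes, it is enough to add a small multiple of $|v_1+v_2|$ and retune.

(d) For Gaussian amplitudes and any $R$, some decoupling convex utility succeeds at equal rates below $\rho(u_{\psi^\star})$.

The boundary comes from a trade-off. The dual ball of (1) is a hexagon. Cutting off its two corners with coordinates of opposite sign helps on samples where the common part and an innovation are both active. These have probability of order $\mu\mu_C$. The cut hurts on zero samples, with a weight of order $\mu^2\Lambda$.

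Part (d) is a tail effect. It shows that the restriction to norms cannot be dropped for the Gaussian prior.

### C. More Than Two Terminals

The design for $J>2$ is not spelled out in [1]. The most direct extension of (1) penalizes all pairs:

$$\sum_j|v_j|+\psi\sum_{j<k}|v_j-v_k|.\tag{5}$$

Another extension is the weighted common/innovation norm of [2],

$$u_{c,\gamma}(v)=\min_{z\in\mathbb R}\Big\{\gamma|z|+c\sum_j|v_j-z|\Big\}.\tag{6}$$

For $J=2$ and $0<\gamma\le2c$, the two families agree up to scale. We compare them for a prior whose components do not overlap.

**Theorem 3.** Fix $J\ge2$ and a symmetric atomless variable $W$ with finite variance. Let $X=We_j$ with probability $\mu$ for each $j$, let $X=W\mathbf 1$ with probability $\mu_C$, and let $X=0$ otherwise. Fix the ratio $\mu_C/\mu>0$.

For all sufficiently small $\mu$, some $u_{c,\gamma}$ is optimal among all convex programs, and $\gamma/c\to\sqrt J$ as $\mu\downarrow0$. If $J\ge3$, then (5) has a strictly larger threshold for every $\psi\ge0$.

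## V. Derivations

### A. Proof of Theorem 1

Only the kernels of the matrices matter, and they are uniformly distributed. We may therefore take all entries to be standard normal. Put $\mathbf A=\mathrm{diag}(\mathbf A_1,\dots,\mathbf A_J)$ and $\nu=\ln N$.

Let $\mathbf g_j\in\mathbb R^N$, $\mathbf h_j\in\mathbb R^{M_j}$ and $\kappa_j\in\mathbb R$ be further independent standard normals. Define

$$\mathcal P=\sum_j\big[\langle\mathbf p_j,\mathbf A_j\mathbf d_j\rangle+\kappa_j\|\mathbf p_j\|\|\mathbf d_j\|\big],\qquad\mathcal Q=\sum_j\big[\|\mathbf p_j\|\langle\mathbf g_j,\mathbf d_j\rangle+\|\mathbf d_j\|\langle\mathbf h_j,\mathbf p_j\rangle\big].$$

We use Gordon's inequality [10] for this pair of processes [11, Lemma 1]. If $\mathbf d$ and $\mathbf p$ range over compact sets and $\chi(\mathbf d,\mathbf p)$ is continuous, then

$$\Pr\{\min\max(\mathcal P-\chi)\ge0\}\ge\Pr\{\min\max(\mathcal Q-\chi)\ge0\},\tag{7}$$

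whichever of the two variables is minimized. We apply (7) conditionally on $\mathbf x$. The pairs $(x_n^J,g_n^J)$ are independent copies of $(X,G)$.

*Part (a).* Minimize over unit vectors $\mathbf d$ with $f_N'(\mathbf x;\mathbf d)\le0$. Maximize over unit vectors $\mathbf p_j$, take $\chi=\nu\sum_j\|\mathbf d_j\|$, and replace $\mathbf g$ by $-\mathbf g$.

The vector $\boldsymbol\xi$ with samples $\xi(x_n^J,g_n^J)$ is a subgradient at $\mathbf x$, so $\langle\boldsymbol\xi,\mathbf d\rangle\le0$. Hence

$$\max_{\mathbf p}(\mathcal Q-\chi)\ge\sum_j\big(\|\mathbf h_j\|-\nu-\|\mathbf g_j-\boldsymbol\xi_j\|\big)\|\mathbf d_j\|.$$

By the law of large numbers, all brackets are positive with high probability. Then (7) gives $\sum_j\|\mathbf A_j\mathbf d_j\|\ge\sum_j(\nu-\kappa_j)\|\mathbf d_j\|>0$ for all such $\mathbf d$, with high probability. Thus no descent direction lies in $\ker\mathbf A$.

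*A condition for failure.* Let $\mathbb B$ be a compact convex set that depends only on $\mathbf x$. Suppose that, with high probability, some $\mathbf d\in\mathbb B$ satisfies

$$\langle\mathbf g_j,\mathbf d_j\rangle\ge(\|\mathbf h_j\|+\nu)\|\mathbf d_j\|\qquad\text{for all }j.\tag{8}$$

Apply (7), minimizing over unit $\mathbf p$ and maximizing over $\mathbb B$, with $\chi=\nu\sum_j\|\mathbf p_j\|\|\mathbf d_j\|$. With high probability all $\kappa_j\le\nu$, so every $\mathbf p$ admits some $\mathbf d\in\mathbb B$ with $\langle\mathbf p,\mathbf A\mathbf d\rangle\ge0$. By the separation theorem, $\mathbb B$ then meets $\ker\mathbf A$.

*Part (b).* For small $\varepsilon>0$, the variable $D=Z-\varepsilon X$ still satisfies (3). Moreover,

$$\mathbb Eu'(X;D)=L(u)-\varepsilon\,\mathbb Eu(X)<0.$$

Take $\mathbb B=\{\mathbf d:f_N'(\mathbf x;\mathbf d)\le-1,\ \|\mathbf d\|\le C\sqrt N\}$ with $C$ large. With high probability, the vector with samples $D(x_n^J,g_n^J)$ lies in $\mathbb B$ and satisfies (8). So $\mathbf x$ is not a minimizer.

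*Part (c).* Work in the space of square-integrable functions of $(X,G)$, and let

$$\mathcal K=\{Y:\ \mathbb Ew(Y)\le\mathbb Ew(X)\text{ for all Lipschitz convex }w\}.$$

This set is closed and convex. We claim that $Z$ lies in the closed cone generated by $\mathcal K-X$. By the bipolar theorem, it suffices to show $\mathbb E\langle\zeta,Z\rangle\le0$ whenever $\mathbb E\langle\zeta,Y-X\rangle\le0$ for all $Y\in\mathcal K$.

For such $\zeta$, the support of $(X,\zeta)$ is cyclically monotone. Otherwise, choose disjoint events of equal probability near the points of a violating cycle, which is possible because the space is atomless. Permuting the conditional laws of $X$ along these events gives a $Y$ with the law of $X$ and $\mathbb E\langle\zeta,Y-X\rangle>0$. Hence $\zeta\in\partial w(X)$ almost surely for a closed proper convex $w$ [12, Theorem 24.8].

For large $k$, the infimal convolution $w_k$ of $w$ with $k\|\cdot\|$ is convex and $k$-Lipschitz. Also $\zeta\in\partial w_k(X)$ whenever $\|\zeta\|\le k$. Therefore

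$$\mathbb E\langle\zeta,Z\rangle\le L(w_k)+2\,\mathbb E\big[\|\zeta\|\|Z\|;\ \|\zeta\|>k\big].$$

Letting $k\to\infty$ proves the claim.

Condition (3) is open and scale invariant, so it holds for some $D=Y-X$ with $Y\in\mathcal K$. Since $\mathbb E\|Y\|^2\le\mathbb E\|X\|^2$, we have $\mathbb E\langle X,D\rangle\le-\frac12\mathbb E\|D\|^2<0$.

Fix $\varepsilon\in(0,1)$, and let $z$ be the $\varepsilon$-quantile of $f_N(\mathbf x)$. If $z=\infty$, then $f_N(\mathbf x)=\infty$ with probability at least $1-\varepsilon$, and any distant feasible point will do. Otherwise put $\mathbb S=\{f_N\le z\}$, so that

$$\Pr\{\mathbf x\in\mathbb S\}\ge\varepsilon,\qquad\Pr\{f_N(\mathbf x)<z\}\le\varepsilon.$$

The function $F=\mathrm{dist}(\cdot,\mathbb S)$ is convex and $1$-Lipschitz. Let $\tilde{\mathbf x}$ be an independent copy of $\mathbf x$. The one-sided Efron–Stein inequality [13, Theorem 3.1], combined with the subgradient inequality for $F$, gives

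$$\varepsilon\,(\mathbb EF(\mathbf x))^2\le\mathrm{Var}\,F(\mathbf x)\le\mathbb E\max_n\|x_n^J-\tilde x_n^J\|^2=o(N).$$

Let $\mathbf Y$ have samples $Y(x_n^J,g_n^J)$. Replacing one sample at a time shows $\mathbb EF(\mathbf Y)\le\mathbb EF(\mathbf x)=o(\sqrt N)$.

Let $\mathbf x+\mathbf d$ be the projection of $\mathbf Y$ onto $\mathbb S$. Then $\|\mathbf d-(\mathbf Y-\mathbf x)\|=o(\sqrt N)$ in probability. With high probability, $\mathbf d$ therefore satisfies (8) and belongs to

$$\mathbb B=\{\mathbf d\in\mathbb S-\mathbf x:\ \langle\mathbf x,\mathbf d\rangle\le-c_1N,\ \|\mathbf d\|\le C\sqrt N\},$$

where $c_1,C>0$ depend only on $(X,D)$. So $\mathbb B$ meets $\ker\mathbf A$ with high probability. This gives a feasible $\mathbf v\in\mathbb S$ at distance at least $c_1N/\|\mathbf x\|$ from $\mathbf x$. Outside an event of probability $\varepsilon$, we have $f_N(\mathbf v)\le z\le f_N(\mathbf x)$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

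### B. Proof of Corollary 1

The minimum defining $\rho(u)$ is attained at a positive finite $\tau$. Indeed, $\mathbb Eu'(X;G)>0$, and the subgradients at nonzero points are bounded away from zero.

The projection property gives $\langle Z,\xi\rangle=u'(X;Z)$. If $\tau=1$ is optimal, rescaling $\xi$ shows $L(u)=0$. If $L(u)=0$, then expanding the square gives, for every square-integrable $\zeta\in\partial w(X)$,

$$\mathbb E\|G-\zeta\|^2\ge\mathbb E\|Z\|^2-2L(w)+\mathbb E\|\zeta-\xi\|^2.\tag{9}$$

Taking $w=\tau u$ shows that $\tau=1$ is optimal.

By exchangeability, $\mathbb E[G_jZ_j]=\mathbb EZ_j^2=\rho(u)$ for each $j$. Thus (3) says $\rho_j<\rho(u)$, and Theorem 1 gives the threshold and both optimality statements.

Suppose that an optimally scaled exchangeable norm $w$ has $L(w)\le0$ and $\rho(w)\le\rho(u)$. Then (9) forces its projection $\zeta$ to equal $\xi$. On $\{X=0\}$ these are the projections onto the two dual balls, so $w=u$.

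For (iii), let $\zeta$ be the least-norm maximizer of $\langle\cdot,Z\rangle$ on $\partial w(X)$. Then $\xi+\varepsilon\zeta\in\partial(u+\varepsilon w)(X)$, and

$$\mathbb E(G_j-\xi_j-\varepsilon\zeta_j)^2=\rho(u)-2\varepsilon L(w)/J+O(\varepsilon^2).$$

Theorem 1(a) applies. ∎

### C. Proof of Theorem 2

By scaling, the amplitude density is $q=\varphi$ or $q(y)=e^{-|y|}/2$. Let $W$ have this density. Put $\ell=\sqrt{2\Lambda}$ and

$$u=a(|v_1|+|v_2|)+b|v_1-v_2|,\qquad c=a+b,\qquad\bar c=a-b.$$

We restrict $(c,\sqrt2a)$ to the box $[0.99\ell,1.01\ell]^2$. There, $b\ge0.27\ell$ and $0.39\ell\le\bar c\le0.44\ell$. Since $m(x\ell)=\mu^{x^2+o(1)}$ for $x>0$, the three quantities

$$m(c),\qquad m(\bar c),\qquad\bar m:=m(\sqrt2b)/\sqrt2$$

are at most $\mu^{1/8}$. All error terms below are uniform over the box and over the test function $w$.

**Step 1: Geometry.** The rays through $\pm e_1,\pm e_2,\pm\mathbf 1$ cut the plane into six sectors. Four are *aligned*, lying between an axis and the diagonal. Two are *opposed*, namely the quadrants with $x_1x_2<0$.

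In a sector $\sigma$ with edges $r,r'$, we write $x=sr+tr'$ with $s,t\ge0$. This change of variables has unit Jacobian. Up to symmetry, the gradient of $u$ in $\sigma$ is

$$\xi_\sigma=(c,\bar c)=2b\,e_1+\bar c\,\mathbf 1\quad\text{(aligned)},\qquad\xi_\sigma=c\,e_1+c\,(-e_2)\quad\text{(opposed)}.$$

In both cases $\xi_\sigma\cdot\nabla=k_s\partial_s+k_t\partial_t$, with $0\le k_s,k_t\le c$.

Let $U=(G_1+G_2)/2$ and $V=(G_1-G_2)/2$. Up to symmetry, and with $y>0$, there are four cases.

| $X$ | total probability | $Z$ |
|---|---|---|
| $0$ | $\pi_0\to1$ | $G$ minus its projection onto the hexagon $\partial u(0)$ |
| $ye_1$ | $2\pi_1\sim2\mu$ | $\big(G_1-c,\ (G_2-\bar c)_+-(-G_2-c)_+\big)$ |
| $y\mathbf 1$ | $\pi_C\sim\mu_C$ | $(U-a)\mathbf 1+\mathrm{sgn}(V)(\lvert V\rvert-b)_+\,(1,-1)$ |
| inside a sector $\sigma$ | $\eta=\mu^{2+o(1)}$ | $G-\xi_\sigma$ |

In the middle two cases, $y$ has the law of $|W|$. We call the last case a *collision*. Given $X=0$, the density of $Z$ inside $\sigma$ is the standard normal density evaluated at $\xi_\sigma+z$.

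**Step 2: Tuning.** Let

$$T_e=|x_1-x_2|,\qquad T_1=\tfrac12\big(|x_1|+|x_2|-|x_1-x_2|\big).$$

Both are linear on each sector. The first equals one at $\pm e_j$ and zero at $\pm\mathbf 1$, and the second does the reverse. Also $u=cT_e+2aT_1$.

Given $X=0$, write $Z$ in sector coordinates. Adjacent edges have nonnegative inner product, so the coefficient of $e_1$ is at most $(G_1-c)_+$. Equality holds if $-c\le G_2\le\bar c$. Likewise, the coefficient of $\mathbf 1$ is at most $(U-a)_+$, with equality if $|V|\le b$. In each case, the equality event is independent of the bound and has probability $1-o(1)$.

An axis point contributes $-c-m(\bar c)+m(c)$ to the mean derivative of $T_e$, and $m(\bar c)$ to that of $T_1$. A diagonal point contributes $4\bar m$ and $-a-2\bar m$, respectively. Collisions contribute $O(\eta\ell)$ in total. Therefore

$$L(T_e)=(4+o(1))\,m(c)-(2+o(1))\,\mu c,$$

$$L(T_1)=(\sqrt2+o(1))\,m(\sqrt2a)-(1+o(1))\,\mu_Ca.$$

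Both are continuous in $(a,b)$. The first has opposite signs on the two sides $c=0.99\ell$ and $c=1.01\ell$. The second has opposite signs on the other two sides. The Poincaré–Miranda theorem gives a common zero, which we fix from now on.

At this zero, $c\sim\sqrt2a\sim\ell$, so $b/a\to\sqrt2-1$. Since $m(c)\sim\varphi(c)/c^2$, we also have

$$m(c)\sim\mu c/2,\qquad\varphi(c)\sim\mu c^3/2.\tag{10}$$

Now $L$ vanishes on the whole family (1). By (9), $\psi^\star=b/a$ is the unique minimizer of $\rho(u_\psi)$.

**Step 3: The rays.** Let $w$ be Lipschitz and convex, with $w(0)=0$. The law of $(X,Z)$ is invariant under negation and under swapping the terminals. By averaging, we may assume that $w$ has the same symmetries. Put

$$v=w-w'(0;e_1)\,T_e-w'(0;\mathbf 1)\,T_1,\qquad h=-v'(0;\cdot).$$

Then $L(v)=L(w)$, and $v$ is convex on each closed sector. On each sector, $h$ is concave and homogeneous and vanishes on the edges. Hence $h\ge0$. Convexity also gives $v_1:=v+h\ge0$. If $w$ is a norm, then $v_1=0$.

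The functions $\alpha(y)=v(ye_1)$ and $\delta(y)=v(y\mathbf 1)$ are convex, with zero value and slope at $0$. Thus $0\le\alpha(y)\le y\alpha'(y)$, and likewise for $\delta$. Put $\bar\alpha=\mathbb E\alpha'(|W|)$ and $\bar\delta=\mathbb E\delta'(|W|)$.

For almost every $y$, all subgradients of $w$ at a point $yr$ of a ray have the same component along $r$. So $v'(yr;\cdot)$ is additive in that direction. For an adjacent edge $r'$, convexity on the sector gives

$$v'(yr;r'-r)\le\big(v(yr')-v(yr)\big)/y.$$

It follows that

$$v'(ye_1;e_2)\le\delta'(y),\qquad v'(ye_1;-e_2)\le\alpha'(y),\qquad v'\big(y\mathbf 1;\pm(1,-1)\big)\le\delta'(y)+2\alpha'(y).$$

By the table, the rays contribute to $L(v)$ at most

$$2\pi_1\big[(m(c)-c)\bar\alpha+m(\bar c)\bar\delta\big]+\pi_C\big[(2\bar m-a)\bar\delta+4\bar m\bar\alpha\big]\le-\mu\bar\alpha-\mu_C\bar\delta.$$

Let $p$ be the density of $X$ on collisions, with total mass $\eta$. We obtain

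$$L(w)\le\Big[-\mu\bar\alpha-\mu_C\bar\delta-\sum_\sigma\int_\sigma(\xi_\sigma\cdot\nabla v_1)\,p\Big]+\sum_\sigma\Delta_\sigma,\tag{11}$$

where

$$\Delta_\sigma=\int_\sigma(\xi_\sigma\cdot\nabla h)\,p-\pi_0\,\mathbb E[h(Z);\,Z\in\sigma\mid X=0].$$

**Step 4: The bracket in (11).** For norms the bracket is zero. Consider a general $w$ and Laplace amplitudes.

The coordinates $s,t$ are the gaps of the ordered triple $(0,x_1,x_2)$. When exactly two components are active, the density in a sector is one quarter of $e^{-s-t}$, $e^{-2s-t}$ or $e^{-s-2t}$. When all three are active, it is

$$\tfrac18\,e^{-s-t}\Big(2-\tfrac23e^{-s}-\tfrac23e^{-t}\Big).$$

All of these are nonincreasing in $s$ and in $t$, and they are at most $e^{-s-t}$. Integrating by parts and using $v_1\ge0$ and $k_s,k_t\ge0$ gives

$$-\int_\sigma(\xi_\sigma\cdot\nabla v_1)\,p\le c\eta\int_0^\infty\big(v_1(yr)+v_1(yr')\big)e^{-y}\,dy\le2c\eta\,(\bar\alpha+\bar\delta).$$

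The last step uses $\int\alpha e^{-y}dy=\bar\alpha$ and $\int\delta e^{-y}dy=\bar\delta$. Since $c\eta=o(\min(\mu,\mu_C))$, the bracket is nonpositive.

**Step 5: The sectors.** Write $h=(s+t)H(\theta)$ with $\theta=t/(s+t)$. The function $H$ is concave on $[0,1]$ and vanishes at both ends. We have

$$\partial_sh=H-\theta H',\qquad\partial_th=H+(1-\theta)H',\qquad\int|H'|=2\max H\le4\int H.$$

For each type of collision, $\theta$ has a bounded density. A type of probability $\pi$ therefore contributes $O(\ell\pi)\int H$ to $\Delta_\sigma$.

In an aligned sector, $\|\xi_\sigma\|^2\le1.22\,\ell^2$. Given $X=0$, the density of $Z$ on $\{s+t\le1\}$ is thus at least $\mu^{5/4}$. Hence

$$\Delta_\sigma\le\big(O(\ell\eta)-\tfrac13\pi_0\mu^{5/4}\big)\int H\le0.$$

In an opposed sector, $H$ is symmetric about $1/2$. By (10), the expectation in $\Delta_\sigma$ equals

$$\varphi(c)^2\int_0^1H(\theta)\int_0^\infty y^2e^{-cy-y^2(\theta^2+(1-\theta)^2)/2}\,dy\,d\theta=(1+o(1))\,c\mu^2\Lambda\int H.$$

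Collisions in which both innovations are active contribute $O(\ell\mu^2)\int H$, which is negligible in comparison. The remaining collisions have density

$$\mu\mu_C(1-\mu)\,\big(q(s)+q(t)\big)\,q(s+t).$$

Define

$$\omega(\theta)=\int_0^\infty y\,\big(q(\theta y)+q((1-\theta)y)\big)\,q(y)\,dy,\qquad I(H)=\int_0^1\big(2H+(1-2\theta)H'\big)\,\omega\,d\theta.$$

Then

$$\Delta_\sigma=c\mu^2\Lambda\Big[\frac{\mu_C(1-\mu)}{\mu\Lambda}\,I(H)-(1+o(1))\int H\Big].\tag{12}$$

We now show that $\sup_HI(H)/\int H=1/R^\star$.

*Gaussian amplitudes.* With $x=\theta(1-\theta)$,

$$2\pi\omega=\frac1{1+\theta^2}+\frac1{1+(1-\theta)^2}=\frac{3-2x}{2-2x+x^2}.$$

The derivative in $x$ has the sign of $1-3x+x^2$, which is positive for $x\le1/4$. So $\omega$ increases on $[0,1/2]$, and $\int_0^1\omega=1/4$.

The function $2H+(1-2\theta)H'$ is nonincreasing on $[0,1/2]$, because its distributional derivative is $(1-2\theta)H''$. Its integral over $[0,1]$ is $4\int H$. Chebyshev's integral inequality gives $I(H)\le\int H$. Equality holds for $H=\min(\theta,1-\theta)$.

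*Laplace amplitudes.* Here $4\omega=(1+\theta)^{-2}+(2-\theta)^{-2}$. Integration by parts gives

$$I(H)=\frac32\int_0^1H(\theta)\big[(1+\theta)^{-3}+(2-\theta)^{-3}\big]\,d\theta.$$

On $[0,1/2]$, the bracket decreases and $H$ is nondecreasing. The bracket has integral $3/4$ over $[0,1]$. Chebyshev's inequality gives $I(H)\le\frac98\int H$. The ratio $9/8$ is approached by $H=\min(\theta,1-\theta,\varepsilon)$ as $\varepsilon\downarrow0$.

If $R<R^\star$, then every $\Delta_\sigma$ is nonpositive for small $\mu$. By (11) and Step 4, $L\le0$ on all norms. For Laplace amplitudes, $L\le0$ on all Lipschitz convex functions. Corollary 1 now gives (a) and (b).

**Step 6: Improvements.** Let $v$ be Lipschitz and convex on each sector. Then $v+Cu$ is convex for large $C$. Indeed, along a line that avoids the origin, each slope jump of $v$ at a ray is bounded by a constant times the jump of $u$. Since $L(u)=0$, Corollary 1(iii) shows that it suffices to find such a $v$ that is exchangeable and has $L(v)>0$.

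For (c), fix one of the piecewise linear functions $H$ above with $R\,I(H)>\int H$. Let $v=-h$ on the opposed sectors and $v=0$ elsewhere. The rays contribute

$$-2\pi_1m(c)H'(0)=O(c\mu^2).$$

So (12) gives $L(v)>0$ for small $\mu$, and the improved utility is a norm. In the Gaussian case, $v=\frac12(|x_1+x_2|-|x_1|-|x_2|)$.

For (d), fix a small $\mu$ and take

$$v=(|x_1|-k-4|x_2|)_++(|x_2|-k-4|x_1|)_+,\qquad k>0.$$

This function vanishes near the diagonal, and the axes contribute $O(e^{-k^2/2})$ to $L(v)$. Inside the sectors and where $v>0$, we have $-\xi_\sigma\cdot\nabla v\ge4\bar c-c>0$.

When all three components are active, $X$ has density proportional to $e^{-(x_1^2-x_1x_2+x_2^2)/3}$. Integrating over $[k+4,k+5]\times[0,1]$ shows that collisions contribute at least $e^{-k^2/3-O(k)}$. Hence $L(v)>0$ for large $k$. ∎

### D. Proof of Theorem 3

Let $r$ range over $\pm e_j$ and $\pm\mathbf 1$. For $\tau=(c,\gamma)$, put $\tau_{\pm e_j}=c$ and $\tau_{\pm\mathbf 1}=\gamma$. The function (6) is the support function of

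$$K_\tau=\{\xi:\langle\xi,r\rangle\le\tau_r\text{ for all }r\}.$$

Let $F_0(\tau)$ be the mean squared distance from $G$ to $K_\tau$. Let $F_r(\tau)$ be the mean squared distance to the face $K_\tau\cap\{\langle\xi,r\rangle=\tau_r\}$. Both are infinite if the set is empty. They are convex in $\tau$, because the constraints are linear in $(\xi,\tau)$. With $\pi_r$ the probability that $X$ lies on the ray through $r$, define

$$\Phi(\tau,\beta)=\pi_0F_0(\tau)+\sum_r\pi_rF_r\big(\tau+\beta_r(1,1)\big),\qquad\beta_r\ge0.$$

*A lower bound for every utility.* Let $w$ be Lipschitz, convex, even and exchangeable, with $w(0)=0$. Let $\zeta\in\partial w(X)$. Set

$$\tau_r=\mathbb E\big[w(|W|r)/|W|\big].$$

On $\{X=0\}$, we have $\zeta\in K_\tau$. On $\{X=yr\}$, the subgradient inequality gives, for every $r'$,

$$\langle\zeta,r'-r\rangle\le\frac{w(yr')-w(yr)}y.$$

For almost every $y$, we also have $\langle\zeta,r\rangle=\frac d{dy}w(yr)\ge w(yr)/y$.

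Average $\zeta$ over $y=|W|$ with $G$ fixed. The average $\bar\zeta$ satisfies

$$\langle\bar\zeta,r\rangle=\tau_r+\beta_r,\qquad\langle\bar\zeta,r'\rangle\le\tau_{r'}+\beta_r,$$

with a deterministic $\beta_r\ge0$. So $\bar\zeta$ lies in the $r$-face of $K_{\tau+\beta_r(1,1)}$. Jensen's inequality yields

$$\mathbb E\|G-\zeta\|^2\ge\Phi(\tau,\beta).\tag{13}$$

*Minimizing $\Phi$.* We always have $F_r\ge\tau_r^2/\|r\|^2$. If $c\le\gamma\le Jc$, the face contains $\tau_rr/\|r\|^2$, and then

$$\tau_r^2/\|r\|^2\le F_r(\tau)\le\tau_r^2/\|r\|^2+J.\tag{14}$$

Let $\tau^\star$ minimize the coercive lower semicontinuous function $\Phi(\cdot,0)$, and put $\ell=\sqrt{2\ln(1/\mu)}$. At $\tau=(1+\varepsilon)\ell\,(1,\sqrt J)$, the set $K_\tau$ contains the ball of radius $(1+\varepsilon)\ell$, so $F_0=o(\mu)$. Hence

$$\Phi(\tau^\star,0)\le(1+o(1))(J\mu+\mu_C)\ell^2.$$

The bound $F_0\ge\mathbb E(G_1-\tau_r/\|r\|)_+^2$ then forces $\tau_r^\star/\|r\|\ge(1-o(1))\ell$ for each $r$. Together with the lower bound on $F_r$, this gives $c^\star\sim\ell$ and $\gamma^\star\sim\sqrt J\,\ell$.

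For small $\mu$ and $\tau$ near $\tau^\star$, the bounds (14) apply at both $\tau$ and $\tau-(1,1)$. They show $F_r(\tau-(1,1))\le F_r(\tau)$. By convexity, $F_r(\tau+\beta_r(1,1))\ge F_r(\tau)$ for all $\beta_r\ge0$. Thus $(\tau^\star,0)$ is a local minimizer of the convex function $\Phi$, and hence a global one.

*Optimality.* For $u=u_{c^\star,\gamma^\star}$, we have $\mathbb E\|Z\|^2=\Phi(\tau^\star,0)$. Applying (13) to the multiples of $u$ gives $L(u)=0$. Applying it to $u+\varepsilon w$, with the subgradient used for Corollary 1(iii), gives $L(w)\le0$ for all even exchangeable Lipschitz convex $w$. By symmetrization, this holds for all Lipschitz convex $w$. Corollary 1(ii) gives optimality.

Finally, let $J\ge3$. Then $u(e_1+e_2)=2u(e_1)$, which fails for (5) when $\psi>0$. Also $u(\mathbf 1)<Ju(e_1)$, which fails for (5) when $\psi=0$. So (5) is never proportional to $u$, and Corollary 1(i) applies. ∎

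## VI. Conclusion

In the sparse noiseless regime (4), multi-dimensional soft thresholding is exactly optimal until the activity of the common part reaches a sharp multiple of $\mu\ln(1/\mu)$. The optimality holds among all convex programs for Laplace amplitudes, and among norms for Gaussian amplitudes. For more terminals with non-overlapping components, the optimal extension estimates the common part instead of penalizing pairwise differences.

The results require sufficiently small $\mu$, so they do not decide the numerical example of [1]. Noisy measurements, unequal amplitude laws and the off-diagonal boundary of the rate region remain open.

## References

[1] A. Bereyhi, S. Haghighatshoar and R. R. Müller, "Theoretical bounds on MAP estimation in distributed sensing networks," *Proc. IEEE ISIT*, 2018.

[2] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403, 2009.

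[3] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

[4] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[5] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, 2022.

[6] B. Tan, A. Yang and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432, 2026.

[7] Y. Traonmilin, R. Gribonval and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," arXiv:2112.03540, 2021.

[8] S. Negahban and M. J. Wainwright, "Simultaneous support recovery in high dimensions: Benefits and perils of block $\ell_1/\ell_\infty$-regularization," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

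[9] C. Daskalakis, A. Deckelbaum and C. Tzamos, "Strong duality for a multiple-good monopolist," *Econometrica*, vol. 85, 2017.

[10] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[11] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma and B. Hassibi, "A novel Gaussian min-max theorem and its applications," arXiv:2402.07356, 2024.

[12] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[13] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
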